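# Algorithm and Lower Bounds for Approximate Winner Determination in Combinatorial Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a combinatorial auction with $m$ items and $n$ bids, Halldórsson's algorithm approximates the optimal revenue within $2\sqrt{m/c}$ by enumerating sets of $c$ bids. We study how far this tradeoff can be improved. First, we give a local search algorithm that establishes the bound $(2+o(1))\sqrt m/c$ in time $n^c m^{O(1)}$, for every $c=o(\log m/\log\log m)$.

We then prove three lower bounds. Under the randomized Satisfiability Hypothesis, when $c$ is a fixed positive power of $\log m$, a bound $O(\sqrt m/c)$ cannot be established in time $(n+m)^{O(c^{1-\eta})}$ for any fixed $\eta>0$. Under the Strongish Planted Clique Hypothesis, no polynomial-time algorithm establishes $\sqrt m/g(m)$ for any computable, nondecreasing, unbounded $g$. Without any hypothesis, level $t$ of the Lasserre hierarchy has worst case integrality gap $\Theta(\sqrt m/t)$ for $1\le t=o(\log m/\log\log m)$. All three come from one construction, which checks the consistency of $K$ bidders using only $O(K^2)$ items.

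Keywords: Combinatorial auction, winner determination, set packing, inapproximability, local search, Lasserre hierarchy.

## 1 Introduction

A combinatorial auction lets bidders name prices for bundles of items. The auctioneer must then find a most valuable collection of disjoint bids. This winner determination problem is weighted set packing, and it is $\mathcal{NP}$-hard. An auctioneer with limited time therefore needs to know how much revenue a given amount of computation can guarantee.

### 1.1 Known guarantees

Sandholm's study of winner determination [22, Section 2.4.1] presents two guarantees that depend only on the number $m$ of items. A greedy rule establishes the bound $\sqrt m$ [18]. An algorithm of Halldórsson [9], Algorithm 2.2 in [22], establishes $2\sqrt{m/c}$ by also trying all sets of at most $c$ of the $n$ bids. Sandholm regards the latter as close to the best possible, because $m^{1/2-\epsilon}$ is unattainable in polynomial time unless $\mathcal{NP}=\mathcal{ZPP}$ [10, 11].

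That hardness result fixes the exponent of $m$, but it is too coarse to see the parameter $c$. It does not say whether time $n^c$ buys only a factor of $\sqrt c$. Nor does it exclude a single polynomial-time algorithm with a bound such as $\sqrt m/\log m$, which would asymptotically beat Halldórsson's algorithm for every fixed $c$.

### 1.2 Results

**Time $n^c$ buys a factor of $c$.** For $c=o(\log m/\log\log m)$, we establish the bound $(2+o(1))\sqrt m/c$ in time $n^cm^{O(1)}$ (Proposition 3.1).

**This exponent is nearly optimal, under the randomized Satisfiability Hypothesis.** Let $c=(\log m)^a$ for a fixed $a>0$. No algorithm establishes $O(\sqrt m/c)$ in time $(n+m)^{O(c^{1-\eta})}$ for a fixed $\eta>0$ (Proposition 5.1). For $0<a<1$ this nearly matches our algorithm.

**Polynomial time gains only constant factors, under the Strongish Planted Clique Hypothesis.** No polynomial-time algorithm establishes $\sqrt m/g(m)$ for a computable, nondecreasing, unbounded $g$ (Proposition 5.2).

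**The same tradeoff holds unconditionally for semidefinite relaxations.** For $1\le t=o(\log m/\log\log m)$, level $t$ of the Lasserre hierarchy has worst case integrality gap $\Theta(\sqrt m/t)$ (Proposition 5.3).

The lower bounds hold even if all prices are equal.

Section 2 sets up the problem and the hypotheses. Section 3 gives the algorithm. Section 4 builds the hard auctions, and Section 5 derives the lower bounds from them. Section 6 discusses related work and the origins of the techniques. Section 7 concludes.

## 2 Approximate winner determination

An auction has $m$ items and $n$ bids. A bid $B$ consists of a nonempty set of items and a price $w(B)>0$. Its *length* $|B|$ is its number of items. Different bids may name the same items. Two bids *meet* if they share an item; in particular, a bid meets itself.

**Definition 2.1** *A* packing *is a set of pairwise disjoint bids. Its revenue $w(\cdot)$ is the sum of their prices, and $\mathrm{OPT}$ is the largest revenue of a packing. An algorithm* establishes the bound $k$ *if it returns a packing of revenue at least $\mathrm{OPT}/k$. A randomized algorithm must do so with probability at least $2/3$.*

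Logarithms are to base 2. An arithmetic operation on prices counts as one step.

### 2.1 Complexity hypotheses

The Exponential Time Hypothesis has recently been reported false; see [20]. We use the randomized form of the older hypothesis of Stearns and Hunt [24], which is consistent with the new algorithms [20].

**Randomized Satisfiability Hypothesis (rSH).** *For no $\delta>0$ can a bounded-error randomized algorithm decide satisfiability of CNF formulas of length $\nu$ in time $O(2^{\nu^{1-\delta}})$.*

The second hypothesis is due to Manurangsi, Rubinstein and Schramm [19].

**Strongish Planted Clique Hypothesis (SPCH).** *For some $\delta\in(0,1/2)$, no randomized algorithm with running time $\nu^{o(\log\nu)}$ does both of the following: accept the random graph $G(\nu,1/2)$ with probability at most $1/3$, and accept it with probability at least $2/3$ once a clique has been planted on $\lceil\nu^\delta\rceil$ random vertices.*

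### 2.2 The Lasserre relaxations

Introduce a variable $x_B$ for each bid.

**Definition 2.2** *For $t\ge1$, a* level-$t$ solution *is a linear functional $\tilde E$ on real polynomials of degree at most $2t$ such that*

- *$\tilde E[1]=1$, and $\tilde E[g^2]\ge0$ whenever $\deg g\le t$;*
- *$\tilde E$ vanishes on the multiples of $x_B^2-x_B$, and on the multiples of $x_Bx_{B'}$ for distinct bids that meet.*

*Its value is $\sum_Bw(B)\tilde E[x_B]$. The* integrality gap *is the largest value divided by $\mathrm{OPT}$.*

This is a semidefinite program of size $n^{O(t)}$.

## 3 Our approximation algorithm

Halldórsson's algorithm uses its enumeration of $c$-tuples once. We use it repeatedly, in a local search. The search is effective because its current packing is small unless the revenue is already good. The optimal bids then fall into few classes according to which current bids they meet. Any $c$ bids of one class can be inserted for the same evictions as a single one.

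**Algorithm 3.1 (Local search with a reserve price)**
*INPUT: The bids, an integer $c\ge1$, and $0<\epsilon\le1/2$.*
*OUTPUT: A packing.*

Let $\sigma=\epsilon\sqrt m/c$, and let $w_{\max}$ be the highest price.

1. Find the best packing of at most $c$ bids.
2. Pack the bids of length at most $\sigma$ greedily, highest price first.
3. For each $\lambda=2^j\epsilon w_{\max}/m$ with $j=0,\dots,\lfloor\log m\rfloor$:
   - (a) Let $\mathcal B_\lambda$ be the set of bids with $\sigma<|B|\le\sqrt m$ and $w(B)\ge\lambda|B|$. Set $\mathcal A:=\emptyset$.
   - (b) A *move* takes a packing of at most $c$ bids of $\mathcal B_\lambda$, removes from $\mathcal A$ the bids that meet it, and inserts it. While the best move gives revenue above $(1+1/m)w(\mathcal A)$, make that move.
4. Return the best packing found.

We compare the result with a class of fractional solutions, so that the analysis also covers the Lasserre relaxations.

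**Definition 3.1** *A vector $x\ge0$ indexed by the bids is* $c$-valid *if*

1. *for each item, the bids containing it have total mass at most 1; and*
2. *whenever a set $H$ of bids contains no packing of $c$ bids, $\sum_{B\in H}w(B)x_B$ is at most the revenue of the best packing in $H$.*

Here the *mass* of $H$ is $x(H)=\sum_{B\in H}x_B$. We call $\sum_{B\in H}w(B)x_B$ the *contribution* of $H$. The indicator vector of an optimal packing is $c$-valid for every $c$.

**Lemma 3.1** *Let $x$ be $c$-valid. If every packing of at most $c$ bids of $H$ has revenue at most $y$, then $H$ contributes at most $y+y\,x(H)/c$.*

**Proof.** No $c$ bids of $H$ with prices above $y/c$ form a packing. By condition 2, the bids with such prices contribute at most $y$. The others contribute at most $y\,x(H)/c$. $\square$

**Proposition 3.1** *Algorithm 3.1 runs in time $n^cm^{O(1)}$. Its revenue $\mathrm{ALG}$ satisfies, for every $c$-valid $x$,*

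$$\sum_Bw(B)x_B\le\Big((2+8\epsilon)\frac{\sqrt m}{c}+8Z\Big)\mathrm{ALG},\qquad Z=\Big(\frac{3c^2}{\epsilon^2}\Big)^{2c/\epsilon^2}.\tag{1}$$

*If $c=o(\log m/\log\log m)$, then for a suitable $\epsilon$ the factor in (1) is $(2+o(1))\sqrt m/c$.*

**Proof.** For each $\lambda$, the first move earns at least the highest price in $\mathcal B_\lambda$. No packing in $\mathcal B_\lambda$ earns more than $m$ times that, so there are $O(m\log m)$ moves. Each is found by examining $O(n^c)$ candidates. This gives the running time.

Let $U=\sum_Bw(B)x_B$. Condition 1 gives

$$\sum_B|B|x_B\le m,\qquad x(\{B:B\text{ meets }A\})\le|A|\ \text{ for every bid }A.\tag{2}$$

In particular, the total mass is at most $m$ and $U\le mw_{\max}$. We may assume that $U\ge w_{\max}$ and $\mathrm{ALG}<cU/\sqrt m$, since (1) is immediate otherwise.

Step 3 then tries some $\lambda$ with $\epsilon U/(2m)<\lambda\le\epsilon U/m$. Let $\mathcal A$ be the final packing for this $\lambda$. Its bids meet the reserve price and are longer than $\sigma$, so

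$$\sum_{A\in\mathcal A}|A|\le\frac{\mathrm{ALG}}{\lambda}\le\frac{2c\sqrt m}{\epsilon},\qquad|\mathcal A|\le\frac{2c^2}{\epsilon^2}.\tag{3}$$

Let $\mathcal N(B)$ be the set of bids of $\mathcal A$ that meet $B$. We cover the bids by four groups.

*Cheap bids.* By (2), the bids with $w(B)<\lambda|B|$ contribute at most $\lambda m\le\epsilon U$.

*Short bids.* Each bid of length at most $\sigma$ meets a bid chosen in step 2 whose price is at least its own. By (2), these bids contribute at most $\sigma\,\mathrm{ALG}$.

*Long or crowded bids.* The bids longer than $\sqrt m$ have mass at most $\sqrt m$. By (2) and (3), $\sum_Bx_B|\mathcal N(B)|\le2c\sqrt m/\epsilon$. So the bids with $|\mathcal N(B)|>2c/\epsilon^2$ have mass at most $\epsilon\sqrt m$. Step 1 lets us apply Lemma 3.1 with $y=\mathrm{ALG}$. The two kinds together contribute at most

$$\big(1+(1+\epsilon)\sqrt m/c\big)\mathrm{ALG}.$$

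*The remaining bids.* These lie in $\mathcal B_\lambda$. Divide them into classes according to $\mathcal N(B)$. There are at most $(|\mathcal A|+1)^{2c/\epsilon^2}\le Z$ classes.

Because the local search has stopped, Lemma 3.1 applies to the class of $\mathcal N$ with $y=w(\mathcal N)+\mathrm{ALG}/m\le2\,\mathrm{ALG}$. Summing over the classes, the contribution is at most

$$2Z\,\mathrm{ALG}+\frac1c\sum_Bx_B\Big(w(\mathcal N(B))+\frac{\mathrm{ALG}}m\Big)\le\Big(2Z+\frac{\sqrt m+1}{c}\Big)\mathrm{ALG}.$$

Here we used $\sum_Bx_Bw(\mathcal N(B))\le\sum_{A\in\mathcal A}|A|w(A)\le\sqrt m\,\mathrm{ALG}$.

Adding the four groups gives

$$(1-\epsilon)U\le\big((2+2\epsilon)\sqrt m/c+2Z+2\big)\mathrm{ALG}.$$

Since $\epsilon\le1/2$ and $Z\ge1$, this implies (1).

For the last claim, let $\rho=c\log\log m/\log m=o(1)$ and take $\epsilon=\rho^{1/4}$. Then $\log(3c^2/\epsilon^2)=O(\log\log m)$. Hence $\log Z=O(\rho^{1/2}\log m)$, and $Z=o(\sqrt m/c)$. $\square$

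The algorithm also handles the OR-of-XORs language of [22]. Give the bids of each XOR-disjunct a common dummy item [6]. This at most doubles every length, so $\sum_B|B|x_B\le2m$, where $m$ still counts only real items. The analysis uses the number of items only through this inequality. Running the algorithm with $2m$ in place of $m$ therefore establishes $(2\sqrt2+o(1))\sqrt m/c$ in the same range of $c$.

## 4 Constructing hard auctions

Our auctions have $K$ bidders. Each is responsible for a random part of a constraint satisfaction problem, and has one bid for each solution of that part. If the problem has a solution, all $K$ bidders can win. If it is far from having one, very few can.

The difficulty is the number of items. Comparing two bidders in the usual way costs separate items for each variable they share. To obtain the right dependence on $c$ we need $m=O(K^2)$, that is, a constant number of items per pair of bidders.

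A *scope system* of size $N$ consists of a set $X$ of $3N$ variables and a list of $N$ *scopes*. Each scope is a subset of $X$ of size at most 3, possibly empty. The system has *degree* $\Delta$ if each variable is in at most $\Delta$ scopes. Variables take values in an alphabet $\Sigma$.

**Proposition 4.1** *For every $\Delta\ge1$ and $0<\epsilon\le1/2$ there is an integer $C\ge66/\epsilon$ with the following property. Let $Q\ge C$ be a power of two, and let $s\ge CQ$ and $R\ge C\log s$ be integers. Let $2\le|\Sigma|\le2^{R^2}$. Put*

$$N=QR,\quad b=\lfloor\epsilon R/150\rfloor,\quad K=2^{12b},\quad s_0=\lceil32Q/\epsilon\rceil.$$

*Given a scope system of size $N$ and degree $\Delta$, a randomized algorithm constructs in time $|\Sigma|^{O(R)}$:*

- *for each bidder $i=1,\dots,K$, a set $T_i$ of $R$ scopes, whose union we call $V_i$;*
- *a set of $49K^2$ items;*
- *for each $i$ and each* view *$\alpha\in\Sigma^{V_i}$, a nonempty combination $S(i,\alpha)$.*

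*Property (a) always holds. With probability at least $0.9$, both (b) and (c) hold.*

*(a) If $i\ne j$ and the views $\alpha,\alpha'$ agree on $V_i\cap V_j$, then $S(i,\alpha)$ and $S(j,\alpha')$ are disjoint. Any two combinations of one bidder meet.*

*(b) For every set $F$ of at least $\epsilon N$ scopes, fewer than $s_0$ bidders have $|T_i\cap F|<\epsilon R/2$.*

*(c) For any $4s$ pairwise disjoint combinations $S(i,\alpha_i)$, there is a $y\in\Sigma^X$ such that at least $s/2$ of the views $\alpha_i$ agree with $y$ on all but at most $\epsilon R/4$ scopes of $T_i$.*

The proof has two ingredients. A gadget compares long messages between two groups of bidders at constant cost per pair. A short communication protocol arranges the bidders into groups that have variables in common.

### 4.1 Comparing long messages with few items

The following gadget extends one of Hajiaghayi and Mittal [8] from affine maps to multilinear polynomials.

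**Lemma 4.1** *Let $r\ge1$, let $p\ge\max(r,2)$ be a power of two, and put $q=p^r$ and $h=q^2/2$. There is an explicit gadget with $h$ left seats, $h$ right seats, $p^{2^r}$ messages, and at most $12h^2$ items. It assigns a set of items $G(u,f)$ to each seat $u$ and message $f$, such that*

1. *$G(u,f)$ and $G(u',f)$ are disjoint if $u\ne u'$;*
2. *$G(u,f)$ and $G(u',f')$ meet if $u$ is a left seat, $u'$ is a right seat, and $f\ne f'$.*

**Proof.** Fix a basis $e_1,\dots,e_r$ of $\mathbb F_q$ over $\mathbb F_p$, and write $\bar z=\sum_jz_je_j$ for $z\in\mathbb F_p^r$. The messages are the multilinear polynomials over $\mathbb F_p$ in $r$ variables. For $J\subseteq\{1,\dots,r\}$, let $\partial_Jf$ be the derivative of $f$ taken once in each variable of $J$.

An *index* is a triple $\tau=(\mu,J,y)$, where $\mu\in\mathbb F_q\setminus\{0\}$ and $y\in\mathbb F_p^r$ is zero on $J$. There are

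$$(q-1)(p+1)^r\le q^2(1+1/p)^r\le3q^2$$

indices. Each defines an $\mathbb F_p$-linear map from messages to $\mathbb F_q^2$:

$$\phi_\tau(f)=\mu\cdot\Big(\partial_Jf(y),\ \ \bar y\,\partial_Jf(y)-\sum_{j\in J}e_j\,\partial_{J\setminus\{j\}}f(y)\Big).$$

We claim that for $f\ne0$, the values $\phi_\tau(f)$ include every vector with nonzero first coordinate. Write such a vector as $(a,a\bar z)$ with $a\neq0$.

Some derivative of $f$ is a nonzero constant, so there is an inclusion-minimal $J$ with $\partial_Jf(z)\ne0$. Obtain $y$ from $z$ by zeroing the coordinates in $J$. The polynomial $\partial_Jf$ does not involve the variables in $J$, so $\partial_Jf(y)=\partial_Jf(z)\ne0$.

For $j\in J$, the only variable of $J$ in $\partial_{J\setminus\{j\}}f$ is the $j$th, and its coefficient is $\partial_Jf$. By minimality,

$$0=\partial_{J\setminus\{j\}}f(z)=\partial_{J\setminus\{j\}}f(y)+z_j\,\partial_Jf(y).$$

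Substituting gives $\phi_{(\mu,J,y)}(f)=\mu\,\partial_Jf(y)\cdot(1,\bar z)$. Taking $\mu=a/\partial_Jf(y)$ proves the claim.

The seats are the vectors of $\mathbb F_q^2$. Split $\mathbb F_q$ into two halves, and call a seat left or right according to its first coordinate. The items are the pairs $(\tau,v)$ with $v\in\mathbb F_q^2$. There are at most $3q^4=12h^2$ of them. Put

$$G(u,f)=\{(\tau,u+\phi_\tau(f)):\tau\text{ an index}\}.$$

Then $G(u,f)$ meets $G(u',f')$ exactly when $\phi_\tau(f-f')=u'-u$ for some $\tau$. This gives property 1, and with the claim it gives property 2. $\square$

### 4.2 Finding shared variables with few bits

Use the parameters of Proposition 4.1, and let $\ell=\log Q$. Two parties hold sets $V,V'\subseteq X$ of size at most $3R$. They share a sequence of independent random lists. Each list consists of $Q$ independent uniform variables of $X$.

**Algorithm 4.1 (Protocol for shared variables)**
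*OUTPUT: A set $W\subseteq V\cap V'$, initially empty.*

While fewer than $b$ bits have been sent, carry out a *trial* on the next list:

1. Each party sends one bit, saying whether exactly one position of the list holds a variable of its set.
2. If both say yes, they exchange the $\ell$ binary digits of their positions, one digit each at a time, and stop at the first difference.
3. If both said yes and the positions are equal, they add the variable at that position to $W$.

A trial costs between $2$ and $2\ell+2$ bits. For $C$ large, the protocol therefore sends at most $2b$ bits and uses at most $b$ lists. Also $|W|\le b$.

Once the lists are fixed, there are at most $4^b$ transcripts, and the transcript determines $W$. As in any deterministic protocol, the input pairs that produce a given transcript form a product set.

The proof of the next lemma is in Appendix A.

**Lemma 4.2** *If $|V\cap V'|\le3R/\ell$, then for every $D\subseteq V\cap V'$,*

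$$\Pr[W\cap D=\emptyset]\le\exp\Big(-\frac{b|D|}{384R}\Big).$$

### 4.3 Proof of Proposition 4.1

Throughout, $C$ is sufficiently large in terms of $\Delta$ and $\epsilon$. Note that $K\le e^{\epsilon R/16}$ and $b\ge\epsilon R/300$.

**The construction.** Arrange the scopes in $R$ rows of $Q$. Each $T_i$ consists of one uniformly random scope from each row. Color the bidders twice, each time uniformly with $L=2^{9b}$ colors. All these choices are independent.

Use Lemma 4.1 with $r=\lceil3\log R\rceil$ and $r\le p<2r$. Then $h=2^{O(\log R\log\log R)}\le2^b$. The number of messages is at least $2^{R^3}\ge|\Sigma|^b$.

For each coloring and each unordered pair of distinct color classes $I,J$, do the following.

1. Draw fresh lists. Run Algorithm 4.1 with these lists on $(V_i,V_j)$ for all $i\in I$ and $j\in J$.
2. The transcripts partition $I\times J$ into at most $4^b$ nonempty products $I'\times J'$. Each has a set $W$, and $W\subseteq V_i$ for all $i\in I'\cup J'$.
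3. For each product, cut $I'$ and $J'$ into as few groups of size at most $h$ as possible. For every pair of groups, one from each side, create a gadget on new items. Seat the first group on the left and the second on the right. Fix an injective encoding of $\Sigma^W$ as messages.

Also give each bidder one private item. The combination $S(i,\alpha)$ consists of the private item of $i$ and, in every gadget where $i$ has a seat $u$, the set $G(u,\alpha|_W)$. All of this takes time $|\Sigma|^{O(R)}$.

Two bidders with consistent views have the same message and different seats in every gadget they share. Together with the private items, this proves (a).

Conversely, suppose that $i$ and $j$ have different colors in one of the colorings, and let $W_{ij}$ be their protocol output for that coloring. They sit on opposite sides of a gadget for $W_{ij}$. Hence

$$S(i,\alpha)\cap S(j,\alpha')=\emptyset\ \Longrightarrow\ \alpha\text{ and }\alpha'\text{ agree on }W_{ij}.\tag{4}$$

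**The number of items.** A product $I'\times J'$ uses at most $12(|I'|+h)(|J'|+h)$ items. Since $h\le2^b$, the pair $I,J$ uses at most

$$12\big(|I||J|+8^b(|I|+|J|)+16^b\big)\le12(|I|+8^b)(|J|+8^b).$$

Summing over the pairs of classes, one coloring uses at most $6(K+L8^b)^2=24K^2$ items. The total is at most $48K^2+K$. We pad it to $49K^2$ with unused items.

**Property (b).** For a fixed $F$, the quantity $|T_i\cap F|$ is a sum of independent indicators with mean at least $\epsilon R$. By Chernoff's bound it is below $\epsilon R/2$ with probability at most $e^{-\epsilon R/8}$. So (b) fails with probability at most

$$2^N(Ke^{-\epsilon R/8})^{s_0}\le2^Ne^{-2N}.$$

**Three further events.** Property (c) will follow from the events (E1)–(E3).

*(E1) All distinct $i,j$ have $|V_i\cap V_j|\le3R/\ell$.*

Given $T_i$, at most $3\Delta R$ scopes meet $V_i$. The number of them in $T_j$ is a sum of independent indicators with mean at most $3\Delta R/Q$. It reaches $R/\ell$ with probability at most $(3e\Delta\ell/Q)^{R/\ell}\le2^{-R/2}$, because $3e\Delta\ell\le\sqrt Q$. So (E1) fails with probability at most $K^22^{-R/2}\le2^{-R/4}$.

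*(E2) Any $4s$ bidders receive at least $s$ colors in one of the two colorings.*

In one coloring, $4s$ given bidders receive fewer than $s$ colors with probability at most $L^s(s/L)^{4s}$. So (E2) fails with probability at most

$$K^{4s}L^{2s}(s/L)^{8s}=(s^82^{-6b})^s.$$

This is small because $R\ge C\log s$.

For the last event, put $\Theta=\epsilon^2s^2R/(512\Delta Q)$.

*(E3) Take either coloring, any $s$ bidders with distinct colors in it, and any functions $\beta_i:V_i\to\{0,1\}$ for these bidders. Let $D_{ij}$ be the subset of $V_i\cap V_j$ on which $\beta_i$ and $\beta_j$ differ. If $\sum_{i<j}|D_{ij}|\ge\Theta$, then some $W_{ij}$ meets $D_{ij}$.*

Condition on the colorings and on sets $T_i$ that satisfy (E1). There are at most $2(K8^R)^s\le2e^{3Rs}$ choices of the coloring, the bidders and the functions. For each choice, different pairs of bidders use independent lists. By Lemma 4.2, (E3) fails with probability at most

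$$2\exp\Big(3Rs-\frac{b\,\Theta}{384R}\Big)\le2e^{-Rs}.$$

The last inequality uses $b\ge\epsilon R/300$ and $s\ge CQ$.

For $C$ large, the four failure probabilities sum to at most $0.1$.

**Property (c).** Assume (E1)–(E3), and take $4s$ pairwise disjoint combinations $S(i,\alpha_i)$. Their bidders are distinct. By (E2) we may keep $s$ of them that have distinct colors in one coloring.

Let $y(v)$ be a most frequent value of $v$ among the kept views, and arbitrary if none of them contains $v$. For a scope $E$, let $d_E$ count the kept bidders $i$ such that $E\in T_i$ and $\alpha_i$ differs from $y$ on $E$. Suppose that $y$ does not satisfy (c). Then $\sum_Ed_E\ge\epsilon sR/8$.

A bidder $i$ counted in $d_E$ has $\alpha_i(v)\ne y(v)$ for some $v\in E$. At least $d_E$ kept views contain $v$. At most half of the kept views containing $v$ give it the value $\alpha_i(v)$, because $y(v)$ is at least as frequent. So at least $d_E/2$ bidders $j$ disagree with $i$ on $v$.

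Each disagreement $(\{i,j\},v)$ arises in this way at most $2\Delta$ times. By the Cauchy–Schwarz inequality, the number of disagreements is at least

$$\frac1{4\Delta}\sum_Ed_E^2\ge\frac{(\epsilon sR/8)^2}{4\Delta N}=2\Theta.$$

A random map $\pi:\Sigma\to\{0,1\}$ preserves each disagreement with probability $1/2$, so some $\pi$ preserves at least $\Theta$ of them. Apply (E3) to $\beta_i=\pi\circ\alpha_i$. It gives a pair whose views differ on $W_{ij}$, which contradicts (4). $\square$

## 5 Lower bounds

Suppose that $\Sigma=\{0,1\}$ and that each scope carries a constraint on its variables. Empty scopes carry the constraint that is always true. The *auction of the system* is obtained from Proposition 4.1 with $s=CQ$. It has a bid of price 1 on $S(i,\alpha)$ whenever $\alpha$ satisfies all constraints of $T_i$. Thus

$$\sqrt m=7K,\qquad\log m=\Theta(R),\qquad n\le K8^R=2^{O(R)}.$$

**Lemma 5.1** *If the system is satisfiable, then $\mathrm{OPT}=K$. If every assignment violates at least $\epsilon N$ constraints, and (b) and (c) hold, then $\mathrm{OPT}<4CQ$.*

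**Proof.** The first claim follows from (a). For the second, suppose that $4s$ bids are disjoint. Take $y$ from (c), and let $F$ be the set of scopes whose constraints $y$ violates. The view of a bid of $i$ differs from $y$ on every scope of $T_i\cap F$. So at least $s/2\ge s_0$ bidders have $|T_i\cap F|\le\epsilon R/4$, contrary to (b). $\square$

### 5.1 The time needed for a bound of $\sqrt m/c$

**Proposition 5.1** *Assume rSH. Fix $a>0$ and $0<\eta\le1$, and let $c=(\log m)^a$. No randomized algorithm establishes a bound $O(\sqrt m/c)$ in time $(n+m)^{O(c^{1-\eta})}$, even for unit prices and $n\le m^{O(1)}$.*

**Proof.** We use Dinur's nearly linear PCP theorem [4], followed by the linear-size reduction to bounded occurrences [21]. They give constants $\Delta$ and $\epsilon\in(0,1/2]$ and a polynomial-time reduction with the following properties. A CNF formula of length $\nu$ becomes a 3CNF formula with $N_0\le\nu(\log\nu)^{O(1)}$ clauses, and each variable occurs in at most $\Delta$ of them. Satisfiable formulas remain satisfiable. For an unsatisfiable formula, every assignment violates at least $2\epsilon N_0$ clauses. We may assume that $N_0$ is large.

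Let $a'=a(1-\eta/2)$. Let $Q$ be the least power of two that is at least $N_0^{a'/(1+a')}$, and let $R=\lceil N_0/Q\rceil$. Then $Q=\Theta(R^{a'})$. Pad the formula with empty scopes and unused variables to a scope system of size $N=QR\le2N_0$. Proposition 4.1 applies.

Run the supposed algorithm on the auction of this system, and accept if the revenue is at least $4CQ$. For a satisfiable formula, with probability at least $2/3$ the revenue is

$$\Omega(Kc/\sqrt m)=\Omega(R^a),$$

which exceeds $4CQ$ because $a>a'$. An unsatisfiable formula is accepted with probability at most $0.1$, by Lemma 5.1.

Apart from the polynomial-time reduction, the running time is $2^{O(R^{1+a(1-\eta)})}$. Since $N_0=\Theta(R^{1+a(1-\eta/2)})$, this is $O(2^{\nu^{1-\delta}})$ for some $\delta>0$. This contradicts rSH. $\square$

The case $\eta=1$ says that, under rSH, polynomial time cannot improve on $\sqrt m$ by any fixed positive power of $\log m$.

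### 5.2 Unbounded improvements in polynomial time

The next result uses large alphabets, and hence the long messages of Lemma 4.1.

**Proposition 5.2** *Assume SPCH. Let $g$ be computable, nondecreasing and unbounded. No randomized polynomial-time algorithm establishes the bound $\sqrt m/g(m)$, even for unit prices.*

**Proof.** Suppose that one does. After replacing $g$ by a more slowly growing function, we may assume that $g$ is computable in polynomial time.

Take a graph on $\nu$ vertices, with $\nu$ large. Let $Q$ be the largest power of two with $Q^3\le\min\{g(\lfloor\log\nu\rfloor),\log\log\nu\}$. Then $Q\to\infty$. Put

$$R=\lceil20\log\nu/Q\rceil,\qquad N=QR,\qquad s=1200Q^2.$$

Split the vertices into fixed parts $U_1,\dots,U_N$ of nearly equal size. Let the scopes be the singletons $\{1\},\dots,\{N\}$, so that $T_i$ can be identified with $V_i$. Let $\Sigma$ be the vertex set. Proposition 4.1 applies with $\Delta=1$ and $\epsilon=1/2$, and then $s_0=64Q$. The construction does not depend on the edges.

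Place a bid of price 1 on $S(i,\alpha)$ whenever $\alpha(v)\in U_v$ for all $v\in V_i$ and these vertices form a clique. Run the algorithm twice, and accept if it finds revenue at least $4s$. This takes time $\nu^{O(R)}=\nu^{o(\log\nu)}$.

*The planted case.* With probability $1-o(1)$ the planted clique meets every part, and then $\mathrm{OPT}=K$. Since $m=2^{\Theta(R)}\ge\log\nu$, a successful run earns at least $g(m)/7\ge Q^3/7\ge4s$. We accept with probability at least $8/9-o(1)$.

*The random case.* Fix an outcome of the construction that satisfies (b) and (c), and suppose that $\mathrm{OPT}\ge4s$. Take $y$ and $s/2$ bidders from (c). For each of them, let $V_i'\subseteq V_i$ be the set on which its view agrees with $y$. Then $|V_i\setminus V_i'|\le R/8$.

Let $\Gamma(v)$ be the union of the sets $V_i'$ that contain $v$, and put

$$F=\{v\in\{1,\dots,N\}:|\Gamma(v)|\le N/2\}.$$

If $v\in V_i'$, then $|V_i\setminus\Gamma(v)|\le R/8$. Applying (b) to the complement of $\Gamma(v)$ shows that each $v\in F$ lies in fewer than $s_0$ of the sets $V_i'$. Hence

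$$\sum_i|V_i'\cap F|\le Ns_0=64Q^2R.$$

If $|F|\ge N/2$, then (b) applied to $F$ makes the same sum at least $(s/2-s_0)R/8\ge67Q^2R$. Therefore $|F|<N/2$. It follows that at least $\frac12\cdot\frac N2(\frac N2-1)\ge N^2/10$ pairs $\{v,v'\}$ lie inside some $V_i'$.

For each such pair, $y(v)\in U_v$ and $y(v')\in U_{v'}$ are adjacent. For fixed $y$ and fixed sets $V_i'$, this has probability at most $2^{-N^2/10}$. The number of choices for $y(1),\dots,y(N)$, the bidders and the sets $V_i'$ is at most

$$\nu^N(K2^R)^s\le2^{N^2/20+O(NQ)}.$$

Since $Q=o(N)$, the union bound gives $o(1)$. We accept with probability at most $0.1+o(1)$, which contradicts SPCH. $\square$

### 5.3 Semidefinite relaxations

**Proposition 5.3** *There is a constant $\gamma>0$ such that, for all large $m$ and all $1\le t\le m^\gamma$, some auction with $m$ items and unit prices has level-$t$ integrality gap $\Omega(\sqrt m/t)$. For $t=o(\log m/\log\log m)$, every auction has gap at most $(2+o(1))\sqrt m/(t+1)$.*

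**Proof.** *Upper bound.* By Proposition 3.1, it suffices to show that the vector $(\tilde E[x_B])_B$ is $(t+1)$-valid.

Let $H$ contain no packing of $t+1$ bids. Let $f$ be an affine function of the variables of $H$ that is nonnegative on the packings in $H$. The monomials $\prod_{B\in P}x_B$, for packings $P\subseteq H$, have degree at most $t$. They form a basis of the functions on these packings, because their evaluation matrix is triangular.

So some combination $g$ of these monomials equals $\sqrt f$ on every packing in $H$. The relations of Definition 2.2 reduce $g^2-f$, without raising its degree, to a combination of the same monomials. That combination must be zero. Hence $\tilde E[f]=\tilde E[g^2]\ge0$.

This gives condition 2 of Definition 3.1. Taking $H$ to be a single bid gives nonnegativity. Taking $H$ to be the bids that contain one item gives condition 1.

*Lower bound.* We use the theorem of Grigoriev [7] and Schoenebeck [23]. There are an integer $d$ and a constant $\kappa>0$ such that, with probability $1-o(1)$, a system of $d\nu$ independent random parity equations, each on three of $\nu$ variables, has two properties.

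- Every assignment violates at least a third of the equations.
- There is a linear functional $\mathcal E$ on the functions $\{0,1\}^\nu\to\mathbb R$ of degree at most $\kappa\nu$, with $\mathcal E[1]=1$ and $\mathcal E[g^2]\ge0$ for $\deg g\le\kappa\nu/2$. It vanishes on the indicator of every partial assignment to at most $\kappa\nu$ variables that violates an equation.

Let $\Delta=1000d$ and $\epsilon=1/5$. Let $Q$ be the least power of two that is at least $\max(C,12dt/\kappa)$. Let $R$ be the largest integer for which $49K^2\le m$. Then $K=\Omega(\sqrt m)$ and $R=\Theta(\log m)$. For small enough $\gamma$, we have $R\ge C\log(CQ)$.

Take $\nu=\lfloor QR/d\rfloor$, and delete the equations that contain a variable occurring more than $\Delta$ times. An equation shares variables with at most $9d$ others in expectation, so it is deleted with probability at most $0.009$. By Markov's inequality, some system with both properties loses at most 9% of its equations.

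Pad this system to size $N=QR$. Every assignment violates at least $N/5$ constraints. By Lemma 5.1, some outcome of the construction has $\mathrm{OPT}<4CQ=O(t)$. Add unused items to reach $m$.

Substitute for the variable of the bid $(i,\alpha)$ the indicator $\chi_\alpha$ of its view, and then apply $\mathcal E$. This defines $\tilde E$ up to degree $2t$, because $\deg\chi_\alpha\le3R$ and $6Rt\le\kappa\nu$. Normalization and positivity are inherited from $\mathcal E$, and $\chi_\alpha^2=\chi_\alpha$. By (a), distinct bids that meet have inconsistent views, so the product of their indicators is zero. Thus $\tilde E$ is a level-$t$ solution.

For each bidder, the indicators of all views sum to 1, and $\mathcal E$ vanishes on those that violate an equation. So the solution has value $K$, and the gap is $\Omega(\sqrt m/t)$. $\square$

## 6 Related algorithms and lower bounds

**Algorithms.** Steps 1 and 2 of Algorithm 3.1 are Halldórsson's [9], with a different length threshold. Local search for set packing goes back to Hurkens and Schrijver [14] and, with weights, to Arkin and Hassin [1]. Their guarantees are linear in the maximum bid length, and the best possible leading coefficient has recently been shown to be $1/4$ [8, 13]. Using such an algorithm in place of Halldórsson's greedy phase changes the constant in $2\sqrt{m/c}$ but not the dependence on $c$. Our analysis gains because bids of length near $\sqrt m$ leave room for only a small current packing.

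**Hardness.** The earlier bounds in terms of $m$ known to us come from independent set, with one item per edge [10, 22]. Applied to the result of Khot and Ponnuswami [15], this reduction excludes $\sqrt m/2^{(\log m)^{3/4+\epsilon}}$ unless $\mathcal{NP}$ has randomized quasipolynomial-time algorithms. Propositions 5.1 and 5.2 draw stronger conclusions from stronger hypotheses.

**The construction.** Treating local assignments as vertices is the method of Feige et al. [5]. Amplification by random sampling follows Zuckerman [26], and samples of linear size appear in Chalermsook et al. [3]. Lee, Svensson and Thiery [17] enforce agreement among $h$ sets on $h$ possible messages with the $h^2$ points of an affine plane.

Hajiaghayi and Mittal [8, Lemma 10.7] allow more messages. They use affine maps as messages, together with linear maps into $\mathbb F_q^2$ whose values on any nonzero message cover the nonzero vectors. Lemma 4.1 adopts this framework. Its multilinear messages and higher derivatives allow $h^{\Omega(1/\log\log h)}$ bits per message with $O(h^2)$ items.

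That sparse sets can be compared with a constant number of communicated bits per element is due to Håstad and Wigderson [12] for disjointness, and to Brody et al. [2] for intersection. Algorithm 4.1 is a simple protocol of this kind. We use its transcripts to decide which bidders share a gadget.

**Relaxations.** Projective planes give the linear relaxation a gap of about $\sqrt m$, but the first Lasserre level is exact on them. Tulsiani [25] developed the transfer of Lasserre solutions through reductions that we use. His independent set instances give gap $\sqrt m/2^{O(\sqrt{\log m\log\log m})}$. The exactness argument at the start of the proof of Proposition 5.3 is standard; see Laurent [16].

## 7 Conclusions and future research

For $c=o(\log m/\log\log m)$, enumerating $c$-tuples of bids improves the bound $\sqrt m$ by a factor of order $c$. This is tight up to a constant for the Lasserre hierarchy. Under rSH, the time exponent is nearly optimal among all algorithms when $c=(\log m)^a$ with $0<a<1$. Under SPCH, no polynomial-time algorithm gains a computable factor that increases to infinity.

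Two limitations remain. For constant $c$, we have not proved that an arbitrary algorithm with bound $\sqrt m/c$ needs time $n^{\Omega(c)}$. Also, the additive term in (1) makes the improvement asymptotic, since it becomes negligible only when $m\ge c^{\Omega(c)}$. Reducing this term would be needed to obtain a better guarantee for auctions of practical size.

## References

[1] E. M. Arkin and R. Hassin. On local search for weighted $k$-set packing. *Mathematics of Operations Research*, 23(3):640–648, 1998.

[2] J. Brody, A. Chakrabarti, R. Kondapally, D. P. Woodruff, and G. Yaroslavtsev. Beyond set disjointness: The communication complexity of finding the intersection. In *PODC*, 2014.

[3] P. Chalermsook, M. Cygan, G. Kortsarz, B. Laekhanukit, P. Manurangsi, D. Nanongkai, and L. Trevisan. From Gap-ETH to FPT-inapproximability: Clique, dominating set, and more. In *FOCS*, 2017.

[4] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), 2007.

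[5] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM*, 43(2):268–292, 1996.

[6] Y. Fujishima, K. Leyton-Brown, and Y. Shoham. Taming the computational complexity of combinatorial auctions: Optimal and approximate approaches. In *IJCAI*, 1999.

[7] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 259:613–622, 2001.

[8] M. Hajiaghayi and D. Mittal. Settling the approximability of $k$-set packing, $k$-dimensional matching, and $k$-matroid intersection. arXiv:2612.07662, 2026.

[9] M. M. Halldórsson. Approximations of weighted independent set and hereditary subset problems. *Journal of Graph Algorithms and Applications*, 4(1):1–16, 2000.

[10] M. M. Halldórsson, J. Kratochvíl, and J. A. Telle. Independent sets with domination constraints. *Discrete Applied Mathematics*, 99:39–54, 2000.

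[11] J. Håstad. Clique is hard to approximate within $n^{1-\epsilon}$. *Acta Mathematica*, 182:105–142, 1999.

[12] J. Håstad and A. Wigderson. The randomized communication complexity of set disjointness. *Theory of Computing*, 3:211–219, 2007.

[13] M. Hu, J. Ma, J. Wu, A. Zhang, and Y. Chen. Almost tight bound for weighted $k$-set packing. arXiv:2612.06893, 2026.

[14] C. A. J. Hurkens and A. Schrijver. On the size of systems of sets every $t$ of which have an SDR, with an application to the worst-case ratio of heuristics for packing problems. *SIAM Journal on Discrete Mathematics*, 2(1):68–72, 1989.

[15] S. Khot and A. K. Ponnuswami. Better inapproximability results for MaxClique, chromatic number and Min-3Lin-Deletion. In *ICALP*, 2006.

[16] M. Laurent. A comparison of the Sherali-Adams, Lovász-Schrijver, and Lasserre relaxations for 0-1 programming. *Mathematics of Operations Research*, 28(3):470–496, 2003.

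[17] E. Lee, O. Svensson, and T. Thiery. Asymptotically optimal hardness for $k$-set packing and $k$-matroid intersection. In *STOC*, 2025. arXiv:2409.17831.

[18] D. Lehmann, L. I. O'Callaghan, and Y. Shoham. Truth revelation in approximately efficient combinatorial auctions. *Journal of the ACM*, 49(5):577–602, 2002.

[19] P. Manurangsi, A. Rubinstein, and T. Schramm. The strongish planted clique hypothesis and its consequences. In *ITCS*, 2021.

[20] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

[21] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43(3):425–440, 1991.

[22] T. Sandholm. Algorithm for optimal winner determination in combinatorial auctions. *Artificial Intelligence*, 135:1–54, 2002.

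[23] G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. In *FOCS*, 2008.

[24] R. E. Stearns and H. B. Hunt III. Power indices and easier hard problems. *Mathematical Systems Theory*, 23:209–225, 1990.

[25] M. Tulsiani. CSP gaps and reductions in the Lasserre hierarchy. In *STOC*, 2009.

[26] D. Zuckerman. On unapproximable versions of NP-complete problems. *SIAM Journal on Computing*, 25(6):1293–1304, 1996.

## A Proof of Lemma 4.2

**Proof.** Consider one trial, and let $Y$ be the number of bits it uses.

*The expected cost is at most 8.* Step 1 costs 2 bits. Suppose that both parties have a unique position and that the positions differ. By symmetry they form a uniform pair of distinct positions, so their first $k$ digits agree with probability at most $2^{-k}$. Step 2 then costs at most 4 bits in expectation.

The positions coincide with probability at most

$$\frac{Q|V\cap V'|}{3N}=\frac{|V\cap V'|}{3R}\le\frac1\ell,$$

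and in that case step 2 costs $2\ell$ bits. Hence $\mathbb E[Y]\le8$.

*The chance of a hit.* Call the trial a *hit* if it adds a variable of $D$ to $W$, and a *miss* otherwise. It is a hit whenever one position holds a variable of $D$ and all other positions avoid $V\cup V'$. Since $|V\cup V'|\le6R$ and $Q\ge4$,

$$\Pr[\text{hit}]\ge Q\cdot\frac{|D|}{3N}\Big(1-\frac2Q\Big)^{Q-1}\ge\frac{|D|}{24R}.$$

*Combining the trials.* Let $\theta=|D|/(384R)$, so that $\Pr[\text{hit}]\ge16\theta$. Because $|D|\le3R/\ell$ and $Y\le2\ell+2$, we have $\theta Y\le1$. So $e^{\theta Y}\le1+2\theta Y$, and

$$\mathbb E\big[\mathbf 1_{\text{miss}}\,e^{\theta Y}\big]\le1-16\theta+2\theta\,\mathbb E[Y]\le1.$$

Let $P(k)$ be the probability that the protocol has no hit when it is run with the integer $k$ in place of $b$. We show that $P(k)\le e^{-\theta k}$. For $k\le0$ this is clear. For $k>0$, independence of the trials and induction give

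$$P(k)=\mathbb E\big[\mathbf 1_{\text{miss}}P(k-Y)\big]\le e^{-\theta k}\,\mathbb E\big[\mathbf 1_{\text{miss}}\,e^{\theta Y}\big]\le e^{-\theta k}.$$

Taking $k=b$ proves the lemma. $\square$
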